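\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ow}{\overline{w}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\oeps}{\overline{\varepsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

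\title{Generic linear convergence and smoothed analysis of the VMiPG method with a general convex regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of $\vartheta(Ax-b)+g(x)$, where $\vartheta$ is a twice continuously differentiable, possibly nonconvex loss and $g$ is a closed proper convex function. The variable metric inexact proximal gradient (VMiPG) method is known to converge linearly under the Kurdyka-{\L}ojasiewicz (KL) property of exponent $1/2$, a hypothesis that is usually verified one regularizer at a time. We derive it from genericity of the data. For every $g$, definable or not, and almost every $(A,b)$, the property holds at each stationary point where $\nabla\vartheta(Ax-b)\ne0$. If the critical points of $\vartheta$ are nondegenerate minima and $g$ is, for example, any seminorm or indicator function, it holds everywhere, and all bounded VMiPG sequences converge R-linearly. For fixed $A$ and almost every $b$, a class of separable losses that includes the Cauchy loss inherits the property from least squares, provided that the regularization parameter avoids a countable set. We also give an explicit modulus of quadratic growth under Gaussian perturbation of the data. For a nonnegative convex loss with bounded Hessian and an arbitrary norm penalty, it shows that with high probability accuracy $\epsilon$ is reached in $\log(1/\epsilon)$ outer iterations times a polynomial in the size of the data, the inverse noise level and the inverse regularization parameter.
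\end{abstract}

\section{Introduction}\label{sec1}

Let $\R^n$ be equipped with the inner product $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$. Given a matrix $A\in\R^{m\times n}$ and a vector $b\in\R^m$, we consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}F(x):=f(x)+g(x)\quad{\rm with}\quad f(x):=\vartheta(Ax-b)
\end{equation}
under the following standing assumption.

\begin{assumption}\label{ass1}
(i) $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex;
(ii) $\vartheta:\R^m\to\R$ is twice continuously differentiable.
\end{assumption}

No relation between $m$ and $n$ is imposed, and $\vartheta$ need not be convex. Model \eqref{prob} includes regularized least squares, logistic and robust regression, and variational image restoration. Zhang, Pan and Liu \cite{ZPL} proposed a line-search based variable metric inexact proximal gradient (VMiPG) method, which applies to \eqref{prob} even when the proximal mapping of $g$ has to be computed iteratively. They proved that bounded iterates converge when $f$ and $g$ are definable in a common o-minimal structure, and obtained an R-linear rate when $F$ is a Kurdyka-{\L}ojasiewicz (KL) function of exponent $1/2$. This leaves open which problems have that exponent, and how fast the resulting linear rate is. In particular, the exponent is not verified in \cite{ZPL} for either of the two test problems, total variation (TV) deblurring under Cauchy noise and Student-t regression with a fused weighted-lasso penalty.

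\subsection{Related work}\label{sec1.1}

The KL property is the usual hypothesis in the analysis of nonconvex descent methods \cite{ABS}, including inexact variable metric methods \cite{BPR,ZPL} and recent quasi-Newton methods \cite{DMK}. Exponent $1/2$ is normally deduced from an error bound that uses the structure of $g$. For losses that are strongly convex on compact sets, such bounds are known for polyhedral regularizers \cite{LT,TY} and for the group lasso \cite{Tseng}; see \cite{ZS,DL18} for general frameworks and \cite{LL} for a recent primal-dual treatment. Zhou and So \cite{ZS} proved an error bound for the nuclear norm under strict complementarity, and showed that it can fail otherwise. Nonconvex quadratic losses with polyhedral $g$ are covered by \cite{TY}, and the calculus rules of \cite{LP,YLP} reach further structured models. The constants in these results typically involve Hoffman constants or compactness arguments.

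A second line of work concerns generic problems \cite{SR}. Drusvyatskiy and Lewis \cite{DL11} proved nondegeneracy for almost all linear perturbations of convex and lower-$C^2$ functions. Drusvyatskiy, Ioffe and Lewis \cite{DIL} obtained strong regularity for almost all such perturbations of semialgebraic functions. These results add a generic linear term to the objective, which model \eqref{prob} does not contain. Noise in $b$ is no substitute when $m<n$, since it moves $\nabla f$ only within the range of $A^{\top}$. Genericity in the problem data is known to give strict complementarity in conic programming \cite{AHO,PT}, uniqueness for the generalized lasso \cite{AT}, and smooth dependence of the fit for convex problems with definable partly smooth regularizers \cite{VDFPD}.

Explicit rates for random data are available in special settings. Agarwal, Negahban and Wainwright \cite{ANW} proved linear convergence up to the statistical precision for decomposable regularizers under restricted strong convexity. In the smoothed model of Spielman and Teng \cite{ST}, an arbitrary instance is perturbed by small Gaussian noise. Polynomial smoothed bounds have been proved for the lasso path \cite{LS}, for Frank-Wolfe methods on a simplex \cite{RS}, and for gradient methods in matrix games \cite{AS}. These three analyses rely on polyhedral structure. We are not aware of a generic or smoothed linear rate for \eqref{prob} that covers general convex regularizers.

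\subsection{Our contribution}\label{sec1.2}

We show that randomness of the data can take the place of structure in $g$. Call
\[
 v(x):=\nabla\vartheta(Ax-b)
\]
the \emph{score} at $x$; for least squares it is the residual. None of the following results assumes definability.

\begin{itemize}
\item[(1)] For every $\vartheta$ and $g$ and almost every $(A,b)$, each stationary point with nonzero score is isolated, and $F$ has the KL property of exponent $1/2$ there. Suppose in addition that the critical points of $\vartheta$ are nondegenerate minima, and that the set of minimizers of $g$ has dimension less than $m$ or $g$ grows quadratically away from it. Then every bounded VMiPG sequence converges R-linearly; see Theorem \ref{thm1}. The condition on $g$ holds for all seminorms and all indicator functions.

\item[(2)] Let $A$ be fixed, as in imaging, and suppose that $g$-regularized least squares satisfies an error bound. Consider a separable loss with countably many inflection points, none of them critical. For all but countably many regularization parameters and almost every $b$, the nonconvex objective is a KL function of exponent $1/2$; see Theorem \ref{thm2}. This transfers the known convex error bounds to robust losses, and it applies to both models of \cite{ZPL}.

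\item[(3)] Let the Hessian of $\vartheta$ be bounded above and the scores at minimizers be bounded. After a Gaussian perturbation of the data, $F$ has with high probability a quadratic growth bound on any prescribed compact convex set. The modulus is the squared norm of the score at the minimizer divided by an explicit polynomial; see Theorem \ref{thm3}. For convex losses this gives a global linear rate (Theorem \ref{thm4}). For nonnegative convex losses with an arbitrary norm penalty it gives polynomial smoothed complexity (Corollary \ref{cor1}). For nonconvex losses it bounds the eventual rate of sequences converging to the global minimizer.
\end{itemize}

All rates refer to outer iterations; the cost of solving the subproblems is not estimated. Section \ref{sec6} shows that several of the hypotheses cannot be dropped, and that the modulus in (3) is attained up to an absolute constant on a family of examples.

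Results (1) and (2) combine the Minty parametrization of a subdifferential with a Sard-type argument, in the spirit of \cite{SR,DL11}. Result (3) rests on the observation that the optimal value is a semiconcave function of the \emph{matrix} $A$, with gradient $v(\ox)\ox^{\top}$ at points of differentiability. We apply to this function the sliding paraboloid argument behind the Alexandrov-Bakelman-Pucci estimate (see \cite{Savin}). The outcome is a continuous counterpart of the winner gap estimates of discrete optimization \cite{BV}.

\medskip
\noindent
{\bf Notation.} We write $\B(x,\epsilon)$ for a closed ball, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The terms ``null'' and ``almost every'' refer to Lebesgue measure. The derivative of a mapping $\Gamma$ is $\Gamma'$. The Gaussian width of a nonempty bounded set $Z\subset\R^N$ is $\omega(Z):=\E\sup_{z\in Z}\langle\xi,z\rangle\ge0$, where $\xi$ is a standard normal vector.

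\section{Preliminaries}\label{sec2}

Under Assumption \ref{ass1} we have $\partial F(x)=A^{\top}v(x)+\partial g(x)$. A point $\ox$ is \emph{stationary} if $0\in\partial F(\ox)$.

\subsection{Kurdyka-{\L}ojasiewicz property}

\begin{definition}\label{defKL}
The function $F$ has the KL property of exponent $1/2$ at $\ox\in\dom\partial F$ if there are $\alpha,\epsilon,\varpi>0$ such that $\|u\|^2\ge\alpha(F(x)-F(\ox))$ for all $x\in\B(\ox,\epsilon)$ with $F(x)<F(\ox)+\varpi$ and all $u\in\partial F(x)$. It is a KL function of exponent $1/2$ if this holds at every point of $\dom\partial F$.
\end{definition}

Since $\partial F$ has closed graph, the property is automatic at nonstationary points. At stationary points we use the following standard implication (cf.\ \cite{LP}).

\begin{lemma}\label{lemEB}
Let $\ox$ be stationary, and let $S\ni\ox$ be a closed set on which $F$ is constant. Suppose that there are $\kappa,\epsilon>0$ such that $\dist(x,S)\le\kappa\|u\|$ whenever $x\in\B(\ox,\epsilon)$, $u\in\partial F(x)$ and $\|u\|\le\epsilon$. Then $F$ has the KL property of exponent $1/2$ at $\ox$.
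\end{lemma}
\begin{proof}
Take such $x$ and $u$, and let $x'$ be a point of $S$ nearest to $x$. Let $L'$ be a Lipschitz constant of $\nabla f$ on $\B(\ox,2\epsilon)$. By the convexity of $g$,
\[
 F(\ox)=F(x')\ge F(x)+\langle u,x'-x\rangle-\tfrac{L'}{2}\|x'-x\|^2.
\]
Hence $F(x)-F(\ox)\le(\kappa+L'\kappa^2/2)\|u\|^2$. For $\|u\|>\epsilon$ the same inequality holds as soon as $F(x)<F(\ox)+\kappa\epsilon^2$.
\end{proof}

\subsection{Lipschitz mappings and null sets}

Let $\mathcal{O}\subset\R^N$ be open and let $\Gamma:\mathcal{O}\to\R^N$ be locally Lipschitz. By Rademacher's theorem $\Gamma$ is differentiable almost everywhere. For a measurable set $E\subset\mathcal{O}$ and a measurable function $h\ge0$, the area formula \cite[Section 3.3]{EG} states that
\begin{equation}\label{area}
 \int_E h(a)\,|\det\Gamma'(a)|\,da=\int_{\R^N}\ \sum_{a\in E\cap\Gamma^{-1}(c)}h(a)\,dc.
\end{equation}

\begin{lemma}\label{lemSard}
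Let $\Gamma$ be as above and let $\mathcal{N}\subset\R^N$ be null. For almost every $c$, each $a\in\Gamma^{-1}(c)$ lies outside $\mathcal{N}$, and $\Gamma'(a)$ exists and is nonsingular.
\end{lemma}
\begin{proof}
Let $E$ be the set of points of $\mathcal{O}$ at which one of these properties fails. With $h\equiv1$ the left side of \eqref{area} vanishes, so $E\cap\Gamma^{-1}(c)$ is empty for almost every $c$.
\end{proof}

We also use that a Lipschitz mapping on a subset of $\R^N$ has a Lipschitz extension to $\R^N$ \cite[Section 3.1]{EG}. Finally, Alexandrov's theorem \cite[Theorem 14.25]{Villani} states that for a convex function $U:\R^N\to\R$ and almost every $a$, the gradient $\nabla U(a)$ exists and there is a symmetric matrix $\nabla^2U(a)\succeq0$ such that, as $h\to0$,
\begin{equation}\label{alex}
\begin{aligned}
 U(a+h)&=U(a)+\langle\nabla U(a),h\rangle+\tfrac12\langle\nabla^2U(a)h,h\rangle+o(\|h\|^2),\\
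 \partial U(a+h)&\subset\nabla U(a)+\nabla^2U(a)h+o(\|h\|)\,\B(0,1).
\end{aligned}
\end{equation}

\section{Line-search based VMiPG method}\label{sec3}

We recall the method of \cite{ZPL}. At the iterate $x^k$ it selects a symmetric matrix $G_k\succ0$ and forms the strongly convex model
\[
 \Theta_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle G_k(x-x^k),x-x^k\rangle+g(x).
\]
We write $z^k$ for the exact minimizer of $\Theta_k$, which need not be computed, and put $\Delta_k:=F(x^k)-\Theta_k(z^k)$.

\begin{algo}[VMiPG method \cite{ZPL}]\label{alg}
Choose $0<\lmu\le\umu$, $\beta\in(0,1)$, $\eta\in(0,\lmu/2)$, $\oeps\ge0$ and $x^0\in\dom g$. For $k=0,1,\ldots$, stop if $x^k$ is stationary, and otherwise proceed as follows.
\begin{enumerate}
\item Choose $G_k$ with $\lmu I\preceq G_k\preceq\umu I$ and $\varepsilon_k\in[0,\oeps]$. Find $y^k$ such that, with $d^k:=y^k-x^k$,
\begin{equation}\label{crit}
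 \Theta_k(y^k)<\Theta_k(x^k)\quad{\rm and}\quad\Theta_k(y^k)-\Theta_k(z^k)\le\varepsilon_k\|d^k\|^2.
\end{equation}
\item Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with $F(x^k)-F(x^k+td^k)\ge\eta t\|d^k\|^2$.
\item Set $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+t_kd^k)$, and $x^{k+1}:=x^k+t_kd^k$ otherwise.
\end{enumerate}
\end{algo}

A \emph{run} is any sequence $\{x^k\}$ that Algorithm \ref{alg} can produce. All choices made in a run may depend on the data. A run that stops is continued as a constant sequence, with $y^k=z^k=x^k$. The estimates of this section are close to those of \cite{ZPL}; we derive them because explicit constants are needed later.

Suppose that $\{x^k\}$ is bounded. Since $g$ has an affine minorant and $\Theta_k(z^k)\le\Theta_k(y^k)\le F(x^0)$, the sequences $\{y^k\}$ and $\{z^k\}$ are bounded too. Let $L_f$ be a Lipschitz constant of $\nabla f$ on a convex set containing the three sequences, and define
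\begin{equation}\label{consts}
 \frac1{c_0}:=\max\Big\{1,\frac{2\oeps}{\lmu}\Big\}\Big(1+\frac{L_f}{\beta(\lmu-2\eta)}+\frac{L_f}{2\eta}\Big),\qquad
 c_1:=2+\frac{L_f}{\lmu},\qquad c_2:=\frac{2(L_f+\umu)^2}{\lmu}.
\end{equation}

\begin{lemma}\label{lemAlg}
The following assertions hold for every bounded run.
\begin{description}
\item[(i)] $F(x^k)-F(x^{k+1})\ge c_0\max\{\Delta_k,\frac12\lmu\|x^{k+1}-x^k\|^2\}$.
\item[(ii)] $\|z^k-x^k\|^2\le2\Delta_k/\lmu$ and $|F(x^k)-F(z^k)|\le c_1\Delta_k$, and there is $u^k\in\partial F(z^k)$ with $\|u^k\|^2\le c_2\Delta_k$.
\item[(iii)] $F(x^k)$ decreases to a finite limit $\overline{F}$, and every cluster point is stationary with value $\overline{F}$.
\item[(iv)] If $\|u^k\|^2\ge\alpha(F(z^k)-\overline{F})$ with $\alpha>0$, then
$F(x^{k+1})-\overline{F}\le\big(1-\frac{c_0}{c_1+c_2/\alpha}\big)(F(x^k)-\overline{F})$.
\end{description}
\end{lemma}
\begin{proof}
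{\bf(i)} Put $q_k:=g(x^k)-g(y^k)-\langle\nabla f(x^k),d^k\rangle=\Theta_k(x^k)-\Theta_k(y^k)+\frac12\langle G_kd^k,d^k\rangle$. By \eqref{crit},
\begin{equation}\label{qk}
 q_k\ge\tfrac12\lmu\|d^k\|^2\quad{\rm and}\quad
 \Delta_k\le\Theta_k(x^k)-\Theta_k(y^k)+\oeps\|d^k\|^2\le\max\{1,2\oeps/\lmu\}\,q_k.
\end{equation}
For $t\in[0,1]$, the convexity of $g$ and the descent lemma give
\begin{equation}\label{desc}
 F(x^k)-F(x^k+td^k)\ge tq_k-\tfrac12L_ft^2\|d^k\|^2.
\end{equation}
So the test in step 2 is passed when $L_ft\le\lmu-2\eta$, and therefore $1/t_k\le1+L_f/(\beta(\lmu-2\eta))$. Combining \eqref{desc} at $t=t_k$ with that test, we get
\[
 q_k\le\Big(\frac1{t_k}+\frac{L_f}{2\eta}\Big)\big(F(x^k)-F(x^k+t_kd^k)\big).
\]
Step 3 ensures that $F(x^{k+1})\le F(x^k+t_kd^k)$ and $\|x^{k+1}-x^k\|\le\|d^k\|$. The claim now follows from \eqref{qk}.

\noindent
{\bf(ii)} Let $e:=z^k-x^k$. Strong convexity gives $\Delta_k\ge\frac12\langle G_ke,e\rangle\ge\frac12\lmu\|e\|^2$. Hence
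\[
 |\Theta_k(z^k)-F(z^k)|\le\tfrac12\langle G_ke,e\rangle+\tfrac12L_f\|e\|^2\le(1+L_f/\lmu)\Delta_k,
\]
which yields the second inequality. By the optimality of $z^k$, the vector $u^k:=\nabla f(z^k)-\nabla f(x^k)-G_ke$ belongs to $\partial F(z^k)$, and its norm is at most $(L_f+\umu)\|e\|$.

\noindent
{\bf(iii)} The lsc function $F$ is bounded below on bounded sets, so $\overline{F}$ is finite and $\Delta_k\to0$. By (ii), $z^k-x^k\to0$, $u^k\to0$ and $F(z^k)\to\overline{F}$. Let $z^k\to\ox$ along a subsequence. Then $p^k:=u^k-\nabla f(z^k)\in\partial g(z^k)$ tends to $-\nabla f(\ox)$, so $\ox$ is stationary. Lower semicontinuity and the inequality $g(z^k)\le g(\ox)+\langle p^k,z^k-\ox\rangle$ give $g(z^k)\to g(\ox)$. Thus $F(\ox)=\overline{F}$.

\noindent
{\bf(iv)} By (ii), $F(x^k)-\overline{F}\le(c_1+c_2/\alpha)\Delta_k$. Now apply (i).
\end{proof}

\begin{proposition}\label{propLin}
If $F$ is a KL function of exponent $1/2$, then every bounded run converges R-linearly to a stationary point.
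\end{proposition}
\begin{proof}
Cover the compact set of cluster points by the interiors of finitely many balls from Definition \ref{defKL}. For large $k$ the point $z^k$ lies in one of them, and $F(z^k)\to\overline{F}$. So the hypothesis of Lemma \ref{lemAlg} (iv) holds with one $\alpha>0$ for all large $k$, and $F(x^k)-\overline{F}$ decays geometrically. By Lemma \ref{lemAlg} (i), so does $\|x^{k+1}-x^k\|$.
\end{proof}

\section{Convergence analysis for almost all data}\label{sec4}

\subsection{Generic design}\label{sec4.1}

Let $P$ be the proximal mapping of $g$. It is nonexpansive, and $x=P(w)$ if and only if $w-x\in\partial g(x)$. We use the normal map (cf.\ \cite{Robinson})
\[
 H(w):=w-P(w)+A^{\top}\nabla\vartheta(AP(w)-b).
\]
It parametrizes the graph of $\partial F$:
\begin{equation}\label{minty}
 u\in\partial F(x)\ \ {\rm and}\ \ w=x+u-\nabla f(x)\quad\Longrightarrow\quad P(w)=x\ \ {\rm and}\ \ H(w)=u.
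\end{equation}
At a zero of $H$ with nonzero score, the equation $H(w)=0$ can be solved for one row of $A$. This supplies the $n$ free parameters that a generic linear term would otherwise provide.

\begin{lemma}\label{lemNormal}
For almost every $(A,b)$ the following holds. If $H(\ow)=0$ and $v(P(\ow))\ne0$, then $P$ is differentiable at $\ow$ and $H'(\ow)$ is nonsingular.
\end{lemma}
\begin{proof}
Fix $i\in\{1,\ldots,m\}$, and write $A_{-i}$ for $A$ with its $i$th row deleted. Let $\mathcal{O}_i$ be the open set of triples
\[
 (w,A_{-i},r)\in\R^n\times\R^{(m-1)\times n}\times\R^m\quad{\rm with}\quad\partial_i\vartheta(r)\ne0.
\]
For such a triple there is exactly one $i$th row that completes $A_{-i}$ to a matrix $A$ with
\begin{equation}\label{row}
 w-P(w)+A^{\top}\nabla\vartheta(r)=0.
\end{equation}
Define $\Gamma_i(w,A_{-i},r):=(A,\,AP(w)-r)$. This is a locally Lipschitz mapping between spaces of the same dimension $mn+m$. The triples for which $P$ is not differentiable at $w$ form a null set. Apply Lemma \ref{lemSard} to each $\Gamma_i$ with this null set, and take $(A,b)$ outside the $m$ exceptional sets.

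Let $\ow$ be as in the statement. Put $\overline{r}:=AP(\ow)-b$ and choose $i$ with $\partial_i\vartheta(\overline{r})\ne0$. Then $\Gamma_i(\ow,A_{-i},\overline{r})=(A,b)$. Hence $P':=P'(\ow)$ exists and $\Gamma_i'$ is nonsingular at this triple. By the chain rule,
\[
 H'(\ow)=I-P'+A^{\top}\nabla^2\vartheta(\overline{r})AP'.
\]
Suppose that $H'(\ow)h=0$, and let $(\dot A,\dot b)$ be the image of the direction $(h,0,AP'h)$ under $\Gamma_i'$. Differentiating \eqref{row} gives $H'(\ow)h+\dot A^{\top}\nabla\vartheta(\overline{r})=0$. Only the $i$th row of $\dot A$ can be nonzero and $\partial_i\vartheta(\overline{r})\ne0$, so $\dot A=0$. Then $\dot b=\dot AP(\ow)+AP'h-AP'h=0$. Since $\Gamma_i'$ is nonsingular, $h=0$.
\end{proof}

A stationary point with zero score minimizes $g$. To cover these points we impose a condition on $g$ near its own minimizers.

\begin{assumption}\label{ass2}
The Hessian $\nabla^2\vartheta(r)$ is positive definite whenever $\nabla\vartheta(r)=0$, and the set $S_0:=\argmin g$ satisfies one of the following conditions:
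\begin{description}
\item[(a)] $S_0$ is empty or $\dim S_0<m$;
\item[(b)] for each $\ox\in S_0$ there is $c>0$ such that $g(x)\ge g(\ox)+c\dist^2(x,S_0)$ for all $x$ near $\ox$.
\end{description}
\end{assumption}

The requirement on $\vartheta$ holds for the least squares, logistic, Cauchy and Student-t losses. Condition (a) holds if $g$ has a unique minimizer. Condition (b) holds for every seminorm, every polyhedral convex function and the indicator of every closed convex set.

\begin{theorem}\label{thm1}
Fix $\vartheta$ and $g$. For almost every $(A,b)$ the following assertions hold.
\begin{description}
\item[(i)] Every stationary point $\ox$ with $v(\ox)\ne0$ is an isolated stationary point, and $F$ has the KL property of exponent $1/2$ at $\ox$. Moreover, as $(x,u)\to(\ox,0)$ with $u\in\partial F(x)$,
\begin{equation}\label{trap}
 \|x-\ox\|=O(\|u\|)\quad{\rm and}\quad F(x)-F(\ox)=\tfrac12\langle u,x-\ox\rangle+o(\|u\|^2).
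\end{equation}
\item[(ii)] If Assumption \ref{ass2} holds, then $F$ is a KL function of exponent $1/2$, and every bounded run of Algorithm \ref{alg} converges R-linearly to a stationary point.
\end{description}
\end{theorem}
\begin{proof}
{\bf(i)} Take $(A,b)$ as in Lemma \ref{lemNormal} and put $\ow:=\ox-\nabla f(\ox)$. By \eqref{minty}, $P(\ow)=\ox$ and $H(\ow)=0$. So $H'(\ow)$ is nonsingular, and there is $\kappa$ with $\|w-\ow\|\le\kappa\|H(w)\|$ for $w$ near $\ow$. If $(x,u)$ is near $(\ox,0)$, the point $w$ in \eqref{minty} is near $\ow$, and hence
\begin{equation}\label{subreg}
 \|x-\ox\|\le\|w-\ow\|\le\kappa\|u\|.
\end{equation}
Taking $u=0$ shows that $\ox$ is isolated. Lemma \ref{lemEB} with $S=\{\ox\}$ gives the KL property.

To prove the expansion, put $p:=w-x$ and $\overline{p}:=\ow-\ox$. The Moreau envelope $e$ of $g$ satisfies $e(w)=g(x)+\frac12\|p\|^2$ and $\nabla e(w)=p$. As $\nabla e=I-P$ is differentiable at $\ow$, integration along the segment from $\ow$ to $w$ gives
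\[
 e(w)-e(\ow)=\tfrac12\langle p+\overline{p},w-\ow\rangle+o(\|w-\ow\|^2).
\]
Subtracting $\frac12\|p\|^2-\frac12\|\overline{p}\|^2=\frac12\langle p+\overline{p},p-\overline{p}\rangle$, we obtain
\[
 g(x)-g(\ox)=\tfrac12\langle p+\overline{p},x-\ox\rangle+o(\|w-\ow\|^2).
\]
Similarly $f(x)-f(\ox)=\frac12\langle\nabla f(x)+\nabla f(\ox),x-\ox\rangle+o(\|x-\ox\|^2)$. Add the last two relations, and use $p+\nabla f(x)=u$, $\overline{p}+\nabla f(\ox)=0$ and \eqref{subreg}.

\noindent
{\bf(ii)} The critical points of $\vartheta$ are isolated, hence countable. For each critical point $r$, consider the set of pairs $(A,b)$ with $b+r\in AS_0\setminus\inte(AS_0)$. It is a Borel set. Indeed, $\{(A,y):y\in AS_0\}$ is $\sigma$-compact, and $y\in\inte(AS_0)$ if and only if, for some integer $k\ge1$, the $2m$ points $y\pm e_i/k$ belong to $AS_0$, where the $e_i$ are the coordinate vectors. For fixed $A$ its section lies in the boundary of a convex set. By Fubini's theorem it is therefore null. We discard these countably many null sets.

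Let $\ox$ be stationary with $v(\ox)=0$. Then $\ox\in S_0$ and $A\ox-b$ is critical for $\vartheta$, so $A\ox\in\inte(AS_0)$. This is impossible under condition (a), so assume (b) and put $S:=\{x\in S_0:Ax=A\ox\}$. The function $F$ is constant on $S$. There are $\epsilon>0$ and a polytope $K_0\subset S_0$ with $AK_0\supset\B(A\ox,\epsilon)$. Given $x'\in S_0$ with $y:=A(x'-\ox)\ne0$, choose $x''\in K_0$ with $A(x''-\ox)=-\epsilon y/\|y\|$. Then
\[
 x'+\frac{\|y\|}{\epsilon+\|y\|}(x''-x')\in S,\quad{\rm so}\quad\dist(x',S)\le\frac{\|x''-x'\|}{\epsilon}\,\|A(x'-\ox)\|.
\]
Applying this to the projection $x'$ of $x$ onto $S_0$, we find $C$ such that
\[
 \dist(x,S)\le C\big(\dist(x,S_0)+\|A(x-\ox)\|\big)\quad\text{for all $x$ near $\ox$}.
\]
Since $\nabla^2\vartheta(A\ox-b)\succ0$, the function $F$ is convex near $\ox$, and $f(x)-f(\ox)$ is at least a positive multiple of $\|A(x-\ox)\|^2$ there. Together with (b), this gives $c'>0$ such that
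\[
 c'\dist^2(x,S)\le F(x)-F(\ox)\le\|u\|\dist(x,S)
\]
for $x$ near $\ox$ and $u\in\partial F(x)$. Thus Lemma \ref{lemEB} applies at $\ox$. Part (i) covers the other stationary points, and Proposition \ref{propLin} completes the proof.
\end{proof}

\subsection{Fixed design}\label{sec4.2}

In image restoration the matrix $A$ is prescribed and only $b$ is random. We now fix $A$, display the regularization parameter $\lambda>0$, and consider
\begin{equation}\label{probsep}
 F(x)=\vartheta(Ax-b)+\lambda g(x)\quad{\rm with}\quad\vartheta(r)=\sum_{i=1}^m\ell(r_i).
\end{equation}
Noise in $b$ has no effect on the behavior of $F$ along $\ker A$, so some hypothesis on $(A,g)$ is needed. We express it through the convex functions
\[
 Q_w(x):=\tfrac12\|Ax-w\|^2+g(x),\qquad S(w):=\argmin Q_w,\qquad W:=\{w\in\R^m:S(w)\ne\emptyset\}.
\]
For positive integers $j$ and $k$, let
\[
 E_{j,k}:=\big\{w\in W:\ \dist(x,S(w))\le k\|u\|\ \text{ for all }x\in\B(0,j)\text{ and }u\in\partial Q_w(x)\big\}.
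\]

\begin{definition}\label{defLS}
The pair $(A,g)$ has the \emph{least squares error bound} if almost every $w\in W$ belongs to $\bigcap_j\bigcup_kE_{j,k}$.
\end{definition}

The next lemma follows the arguments of \cite{Tseng,ZS}. We include the proof because the groups in TV overlap.

\begin{lemma}\label{lemLS}
The pair $(A,g)$ has the least squares error bound in each of the following cases:
{\rm(a)} $A$ is injective;
{\rm(b)} $g(x)=\sum_{i=1}^q\|B_ix\|+g_0(x)$ with arbitrary matrices $B_i$ and a polyhedral convex function $g_0$.
\end{lemma}
\begin{proof}
In case (a) each $Q_w$ is strongly convex. In case (b), take $\ox\in S(w)$ and write $A^{\top}(w-A\ox)=\sum_iB_i^{\top}s_i+s_0$, where $\|s_i\|\le1$ and $\langle s_i,B_i\ox\rangle=\|B_i\ox\|$ for $i\ge1$, and $s_0\in\partial g_0(\ox)$. Then
\[
 Q_w(x)-Q_w(\ox)=\tfrac12\|A(x-\ox)\|^2+\sum_{i=1}^q\big(\|B_ix\|-\langle s_i,B_ix\rangle\big)+\big(g_0(x)-g_0(\ox)-\langle s_0,x-\ox\rangle\big).
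\]
If $\|s\|<1$, then $\|y\|-\langle s,y\rangle\ge(1-\|s\|)\|y\|$. If $\|s\|=1$, then
\[
 2\|y\|\big(\|y\|-\langle s,y\rangle\big)=\big\|y-\|y\|s\big\|^2\ge\dist^2(y,\R_+s).
\]
So each term in the decomposition is nonnegative and vanishes exactly on a polyhedron. By Hoffman's bound \cite{Hoffman}, on $\B(0,j)$ it is at least a positive multiple of the squared distance to that polyhedron. The intersection of these polyhedra is $S(w)$. A second use of Hoffman's bound and the convexity of $Q_w$ give $c>0$ with
\[
 c\dist^2(x,S(w))\le Q_w(x)-Q_w(\ox)\le\|u\|\dist(x,S(w))
\]
for all $x\in\B(0,j)$ and $u\in\partial Q_w(x)$.
\end{proof}

\begin{theorem}\label{thm2}
Suppose that $(A,g)$ has the least squares error bound. Let $\ell\in C^2(\R)$ be such that $I_0:=\{t:\ell''(t)=0\}$ is countable and $\ell'$ has no zero in $I_0$. Then there is a countable set $\mathcal{E}$ such that, for every $\lambda\in(0,\infty)\setminus\mathcal{E}$ and almost every $b$, the function \eqref{probsep} is a KL function of exponent $1/2$. For these $\lambda$ and $b$, every bounded run of Algorithm \ref{alg} converges R-linearly to a stationary point.
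\end{theorem}
\begin{proof}
{\bf Step 1: reduction to an equation in $\R^m$.}
If $x\in S(w)$ and $x'\in S(w')$, the monotonicity of $\partial g$ gives $\|Ax-Ax'\|\le\|w-w'\|$. So $Y(w):=Ax$ with $x\in S(w)$ is well defined and Lipschitz on $W$. Extend $Y$ to a Lipschitz mapping on $\R^m$, and put $\pi(w):=Y(w)-w$. For given $\lambda$ and $b$, define
\[
 \Omega(y):=y-\lambda^{-1}\nabla\vartheta(y-b)\quad{\rm and}\quad\Phi(w):=w-\Omega(Y(w)).
\]
A direct computation shows that
\begin{equation}\label{link}
 \partial F(x)=\lambda\,\partial Q_w(x)\quad{\rm for}\ w=\Omega(Ax).
\end{equation}
Hence, if $\ox$ is stationary, $\ow:=\Omega(A\ox)$ and $\overline{r}:=A\ox-b$, then
\begin{equation}\label{stat}
 \ox\in S(\ow),\qquad Y(\ow)=A\ox,\qquad\Phi(\ow)=0,\qquad\ell'(\overline{r}_i)=\lambda\pi_i(\ow)\ \ \text{for all }i.
\end{equation}

\noindent
{\bf Step 2: the exceptional sets.}
Let $\mathcal{T}$ be the set of $t\ne0$ such that $\{w:\pi_i(w)=t\}$ has positive measure for some $i$. It is countable, and so is $\mathcal{E}:=\{\ell'(r)/t:\ r\in I_0,\ t\in\mathcal{T}\}$. Fix a positive $\lambda\notin\mathcal{E}$. Let $\mathcal{N}$ consist of
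\begin{itemize}
\item the points $w$ with $\lambda\pi_i(w)\in\ell'(I_0)$ for some $i$;
\item the points of $W$ outside $\bigcap_j\bigcup_kE_{j,k}$;
\item the points where $Y$, or some function $\dist(\cdot,E_{j,k})$ with $E_{j,k}\ne\emptyset$, is not differentiable.
\end{itemize}
The first set is null because $\lambda\notin\mathcal{E}$ and $0\notin\ell'(I_0)$. The second is null by hypothesis, and the third by Rademacher's theorem.

Partition $\R$ into countably many pieces, namely the points of the closed set $I_0$ and the components of $\R\setminus I_0$. For a component $J$, let $\rho_J:\ell'(J)\to J$ be the continuously differentiable inverse of $\ell'$ on $J$. For a point $J=\{r\}$, let $\rho_J\equiv r$ on $\R$. For each $m$-tuple $(J_1,\ldots,J_m)$ of pieces, the mapping
\[
 \Gamma(w):=Y(w)-\big(\rho_{J_i}(\lambda\pi_i(w))\big)_{i=1}^m
\]
is locally Lipschitz on an open subset of $\R^m$, and it does not depend on $b$. Apply Lemma \ref{lemSard} to these countably many mappings with the null set $\mathcal{N}$, and fix $b$ outside all the exceptional sets.

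Let $\ox$ be stationary, and choose the tuple with $\overline{r}_i\in J_i$ for all $i$. By \eqref{stat}, $\Gamma(\ow)=b$. So $\ow\notin\mathcal{N}$ and $\Gamma'(\ow)$ is nonsingular. In particular no $\overline{r}_i$ lies in $I_0$, and $D:=\nabla^2\vartheta(\overline{r})$ is nonsingular. Since
\[
 \Gamma'(\ow)=Y'(\ow)-\lambda D^{-1}\pi'(\ow)\quad{\rm and}\quad
 \Phi'(\ow)=\lambda^{-1}DY'(\ow)-\pi'(\ow)=\lambda^{-1}D\,\Gamma'(\ow),
\]
there is $c>0$ such that
\begin{equation}\label{Phi}
 \|\Phi(w')\|\ge c\|w'-\ow\|\quad\text{for all $w'$ near $\ow$}.
\end{equation}

\noindent
{\bf Step 3: the error bound.}
Choose $j>\|\ox\|$ and $k$ with $\ow\in E_{j,k}$. Let $x$ be near $\ox$, put $w:=\Omega(Ax)$ and $t:=\|w-\ow\|$, and take $u\in\partial Q_w(x)$. Note that $t\to0$ as $x\to\ox$. The point $w$ need not lie in $E_{j,k}$. However, $\dist(\cdot,E_{j,k})$ is differentiable at its minimizer $\ow$, so there is $w'\in E_{j,k}$ with $\|w'-w\|=o(t)$. As $u+A^{\top}(w-w')\in\partial Q_{w'}(x)$, the definition of $E_{j,k}$ yields
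\[
 \|Ax-Y(w')\|\le\|A\|\dist(x,S(w'))\le k\|A\|\|u\|+o(t).
\]
Now $\Phi(w')=(w'-w)+\Omega(Ax)-\Omega(Y(w'))$, and $\Omega$ is Lipschitz near $A\ox$. Therefore $\|\Phi(w')\|\le C\|u\|+o(t)$ for a constant $C$. By \eqref{Phi}, $ct\le C\|u\|+o(t)$, and hence $t\le2C\|u\|/c$ for $x$ close enough to $\ox$. Finally, $u+A^{\top}(w-\ow)\in\partial Q_{\ow}(x)$ and $\ow\in E_{j,k}$, so
\[
 \dist(x,S(\ow))\le k(\|u\|+\|A\|t)\le k(1+2C\|A\|/c)\|u\|.
\]
Both $Ax$ and $g(x)$ are constant on the closed set $S(\ow)$, and hence so is $F$. In view of \eqref{link}, Lemma \ref{lemEB} applies at $\ox$. Proposition \ref{propLin} gives the last assertion.
\end{proof}

\section{Smoothed analysis of the convergence rate}\label{sec5}

The rates in Section \ref{sec4} come with no estimate. In this section we perturb the data by Gaussian noise and obtain explicit ones.

\subsection{A contact estimate for parametric problems}\label{sec5.1}

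Let $X\subset\R^n$ be a compact set meeting $\dom g$. Let $\psi:X\times\R^N\to\R$ be continuous, and twice continuously differentiable in its second argument. Define
\[
 \phi(x,a):=g(x)+\psi(x,a)\quad{\rm and}\quad V(a):=\min_{x\in X}\phi(x,a).
\]

\begin{lemma}\label{lemContact}
Suppose that $\nabla_a^2\psi\preceq KI$ and $\tr\nabla_a^2\psi\le T$ on $X\times\R^N$, with $K,T\ge0$. Let $Z\subset\B(0,\rho)$ contain $\nabla_a\psi(x,a)$ whenever $x$ minimizes $\phi(\cdot,a)$ over $X$. Let $a=\overline{a}+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard normal. Then, for every $M>0$, with probability at least
\begin{equation}\label{probab}
 \exp\Big(-\frac TM-\frac{\omega(Z)}{\sigma M}-\frac{\rho^2}{2\sigma^2M^2}\Big)
\end{equation}
the following holds for every minimizer $\ox$ of $\phi(\cdot,a)$ over $X$ and every $x\in X$:
\begin{equation}\label{gradgrowth}
 \|\nabla_a\psi(x,a)-\nabla_a\psi(\ox,a)\|^2\le2(M+K)\big(\phi(x,a)-V(a)\big).
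\end{equation}
\end{lemma}
\begin{proof}
For all $x\in X$ and $a,h\in\R^N$ we have
\begin{equation}\label{upper}
 V(a+h)\le\phi(x,a)+\langle\nabla_a\psi(x,a),h\rangle+\tfrac K2\|h\|^2.
\end{equation}
Taking for $x$ a minimizer gives $V(a+h)\le V(a)+\rho\|h\|+\frac K2\|h\|^2$. By subdividing segments, $V$ is $\rho$-Lipschitz. Let $\mathcal{C}$ be the set of $a$ for which there is a vector $\zeta(a)$ with
\begin{equation}\label{lower}
 V(a+h)\ge V(a)+\langle\zeta(a),h\rangle-\tfrac M2\|h\|^2\quad\forall h\in\R^N.
\end{equation}
Let $a\in\mathcal{C}$. Comparing \eqref{upper} with \eqref{lower} at $h=(\zeta(a)-\nabla_a\psi(x,a))/(M+K)$, we get
\[
 \|\nabla_a\psi(x,a)-\zeta(a)\|^2\le2(M+K)\big(\phi(x,a)-V(a)\big)\quad\forall x\in X.
\]
In particular $\zeta(a)=\nabla_a\psi(\ox,a)\in Z$ for every minimizer $\ox$, and \eqref{gradgrowth} holds on $\mathcal{C}$. The set $\mathcal{C}$ is closed, because $V$ is continuous and $\zeta$ is bounded. It remains to bound its probability. For this we study the mapping
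\[
 \Pi:\mathcal{C}\to\R^N,\qquad\Pi(a):=a+\zeta(a)/M.
\]

\noindent
{\bf Step 1: $\Pi$ is onto.}
Given $c\in\R^N$, the function $V+\frac M2\|\cdot-c\|^2$ attains its minimum at some point $a$. Expanding the square gives \eqref{lower} with $\zeta(a)=M(c-a)$. So $a\in\mathcal{C}$ and $\Pi(a)=c$.

\noindent
{\bf Step 2: $\Pi$ is Lipschitz.}
Let $a,a'\in\mathcal{C}$ and $e:=a'-a$. Bound $V(a'+h)$ from below by \eqref{lower} at $a$, and from above by \eqref{upper} at $a'$. Then bound $V(a')$ from above by \eqref{upper} at $a$. Using minimizers in \eqref{upper}, we obtain
\[
 \langle\zeta(a)-\zeta(a'),h\rangle\le\tfrac K2\big(\|h\|^2+\|e\|^2\big)+\tfrac M2\|e+h\|^2.
\]
Maximizing the left side over $\|h\|=\|e\|$ gives $\|\zeta(a)-\zeta(a')\|\le(K+2M)\|e\|$. We extend $\Pi$ to a Lipschitz mapping on $\R^N$.

\noindent
{\bf Step 3: the Jacobian of $\Pi$.}
Define
\[
 U(a'):=\sup_{a\in\mathcal{C}}\Big\{V(a)+\tfrac M2\|a\|^2+M\langle\Pi(a),a'-a\rangle\Big\}.
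\]
By \eqref{lower}, $U$ is a finite convex function with $U\le V+\frac M2\|\cdot\|^2$. Equality holds on $\mathcal{C}$, and $M\Pi(a)\in\partial U(a)$ for $a\in\mathcal{C}$. Almost every $a\in\mathcal{C}$ is a density point of $\mathcal{C}$ at which $\Pi$ is differentiable and \eqref{alex} holds. At such a point, $M\Pi'(a)=\nabla^2U(a)\succeq0$. If $\ox$ is a minimizer for $a$, then $U\le\phi(\ox,\cdot)+\frac M2\|\cdot\|^2$ with equality at $a$, so $\nabla^2U(a)\preceq\nabla_a^2\psi(\ox,a)+MI$. Applying $s\le\exp(s-1)$ to the eigenvalues of $\Pi'(a)$, we get
\[
 0\le\det\Pi'(a)\le\exp\big(\tr\Pi'(a)-N\big)\le\exp(T/M).
\]

\noindent
{\bf Step 4: change of variables.}
Let $\gamma$ be the density of $a$. By Step 3, the area formula \eqref{area} and Step 1,
\begin{align*}
 \exp(T/M)\int_{\mathcal{C}}\gamma(a)\,da
 &\ge\int_{\R^N}\ \sum_{a\in\mathcal{C}\cap\Pi^{-1}(c)}\gamma(a)\,dc
 \ \ge\ \int_{\R^N}\inf_{z\in Z}\gamma(c-z/M)\,dc\\
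 &=\E\inf_{z\in Z}\exp\Big(\frac{\langle\xi,z\rangle}{\sigma M}-\frac{\|z\|^2}{2\sigma^2M^2}\Big).
\end{align*}
Since $\E\inf_{z\in Z}\langle\xi,z\rangle=-\omega(Z)$, Jensen's inequality gives \eqref{probab}.
\end{proof}

\subsection{Quadratic growth and iteration complexity}\label{sec5.2}

We return to problem \eqref{prob} and consider two perturbation models.

\begin{assumption}\label{ass3}
The set $X\subset\B(0,R)$ is compact and convex and meets $\dom g$, and $\nabla^2\vartheta\preceq LI$ on $\R^m$, where $R>0$ and $L\ge0$. The data follow one of two models:
\begin{description}
\item[(I)] $\vartheta$ is convex, $b$ is fixed, and $A=\overline{A}+\sigma\Xi$;
\item[(II)] $A=\overline{A}+\sigma\Xi$ and $b=\overline{b}+\sigma R\xi$.
\end{description}
Here $\overline{A}$ and $\overline{b}$ are arbitrary, $\sigma>0$, and the entries of $\Xi$ and $\xi$ are independent and standard normal. Finally, there is $\Lambda>0$ such that, for all values of the perturbed data, $\|v(\ox)\|\le\Lambda$ at every minimizer $\ox$ of $F$ over $X$.
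\end{assumption}

If $\vartheta$ is Lipschitz, as the Cauchy and Student-t losses are, then $\Lambda$ can be its Lipschitz constant. In model (I) with $\vartheta\ge0$, $g\ge0=g(0)$ and $0\in X$, a minimizer satisfies
\begin{equation}\label{Lambda}
 \|v(\ox)\|^2\le2L\,\vartheta(A\ox-b)\le2L\,\vartheta(-b).
\end{equation}

\begin{theorem}\label{thm3}
Suppose that Assumption \ref{ass3} holds. For $\delta\in(0,1)$ put
\[
 M:=\frac1\delta\Big(2mLR^2+\frac{\Lambda\big(\omega(X)+3R\sqrt m\big)}{\sigma}\Big).
\]
With probability at least $1-\delta$, every minimizer $\ox$ of $F$ over $X$ satisfies
\begin{equation}\label{growth}
 F(x)\ge F(\ox)+\alpha\|x-\ox\|^2\quad\forall x\in X,\qquad{\rm where}\quad\alpha:=\frac{\|v(\ox)\|^2}{8M}.
\end{equation}
\end{theorem}
\begin{proof}
In model (I), let $a:=A$, $\widetilde{x}:=x$ and $\psi(x,a):=\vartheta(a\widetilde{x}-b)$. In model (II), let $a:=[A,\ b/R]$, $\widetilde{x}:=(x,-R)$ and $\psi(x,a):=\vartheta(a\widetilde{x})$. In both cases $\phi(x,a)=F(x)$, and the entries of $a$ are independent normal variables with variance $\sigma^2$. Moreover $\|\widetilde{x}\|\le\widetilde{R}$ on $X$, where $\widetilde{R}:=R$ in model (I) and $\widetilde{R}:=\sqrt2R$ in model (II). With the Frobenius inner product,
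\[
 \nabla_a\psi=v(x)\widetilde{x}^{\top},\qquad\nabla_a^2\psi\preceq L\widetilde{R}^2I,\qquad
 \tr\nabla_a^2\psi=\|\widetilde{x}\|^2\tr\nabla^2\vartheta\le mL\widetilde{R}^2.
\]
So Lemma \ref{lemContact} applies with $K=L\widetilde{R}^2$, $T=mL\widetilde{R}^2$, $\rho=\Lambda\widetilde{R}$ and $Z=\{y\widetilde{x}^{\top}:\|y\|\le\Lambda,\ x\in X\}$.

For unit vectors $y_1,y_2\in\R^m$ and $x_1,x_2\in X$,
\[
 \|y_1\widetilde{x}_1^{\top}-y_2\widetilde{x}_2^{\top}\|_F^2
 =\|x_1-x_2\|^2+\langle\widetilde{x}_1,\widetilde{x}_2\rangle\|y_1-y_2\|^2
 \le\|x_1-x_2\|^2+\widetilde{R}^2\|y_1-y_2\|^2.
\]
The Sudakov-Fernique inequality \cite[Section 7.2]{Vershynin} states that a centered Gaussian process with smaller increments has a smaller expected supremum. It gives $\omega(Z)\le\Lambda(\omega(X)+\widetilde{R}\sqrt m)$. Also $\rho\le\sigma M$, so $\rho^2/(2\sigma^2M^2)\le\rho/(2\sigma M)$. Since $\sqrt2+1/\sqrt2<3$, the bound \eqref{probab} is at least $\exp(-\delta)\ge1-\delta$.

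Suppose now that \eqref{gradgrowth} holds, and take $x\in X\cap\dom g$. We claim that
\begin{equation}\label{twoterms}
 \|v(x)x^{\top}-v(\ox)\ox^{\top}\|_F^2+R^2\|v(x)-v(\ox)\|^2\le4M\big(F(x)-F(\ox)\big).
\end{equation}
In model (II) this follows from \eqref{gradgrowth} and $K\le M$. In model (I) we have $K=LR^2\le M/2$, so the first term is at most $3M(F(x)-F(\ox))$. The optimality of $\ox$ on the convex set $X$ gives $g(x)-g(\ox)\ge-\langle v(\ox),A(x-\ox)\rangle$. As $\vartheta$ is convex with $L$-Lipschitz gradient,
\[
 \|v(x)-v(\ox)\|^2\le2L\big(f(x)-f(\ox)-\langle v(\ox),A(x-\ox)\rangle\big)\le2L\big(F(x)-F(\ox)\big).
\]
So the second term is at most $M(F(x)-F(\ox))$, and \eqref{twoterms} holds in model (I) too. Finally,
\[
 \|v(\ox)\|\,\|x-\ox\|=\|v(\ox)(x-\ox)^{\top}\|_F\le\|v(x)x^{\top}-v(\ox)\ox^{\top}\|_F+R\|v(x)-v(\ox)\|.
\]
Squaring and using \eqref{twoterms} yields \eqref{growth}.
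\end{proof}

The modulus $\alpha$ depends on $g$ only through $\Lambda$ and the score at the minimizer, and on $n$ only through the size of $X$. No Hoffman constant or strict complementarity margin enters. We now convert it into a rate.

\begin{theorem}\label{thm4}
Suppose that Assumption \ref{ass3} holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following assertions hold for every run of Algorithm \ref{alg} with $\{x:F(x)\le F(x^0)\}\subset X$ and every global minimizer $\ox$ of $F$ with $v(\ox)\ne0$. Here $\alpha$ is given by \eqref{growth}, and $c_0,c_1,c_2$ by \eqref{consts}.
\begin{description}
\item[(i)] In model (I), one can take $L_f=L\|A\|^2$, and for all $k\ge0$,
\[
 \alpha\|x^k-\ox\|^2\le F(x^k)-F(\ox)\le\Big(1-\frac{c_0}{2}\min\Big\{1,\frac{\alpha}{\umu}\Big\}\Big)^k\big(F(x^0)-F(\ox)\big).
\]
\item[(ii)] In model (II), if $x^k\to\ox$, then for all sufficiently large $k$,
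\[
 F(x^{k+1})-F(\ox)\le\Big(1-\frac{c_0}{c_1+c_2/\alpha}\Big)\big(F(x^k)-F(\ox)\big).
\]
\end{description}
\end{theorem}
\begin{proof}
We work on the event of Theorem \ref{thm3}. The run and $\ox$ lie in $X$.

\noindent
{\bf(i)} Since $f$ is convex, $\Theta_k\le F+\frac12\umu\|\cdot-x^k\|^2$. Evaluate this at $x^k+t(\ox-x^k)$ with $t:=\min\{1,\alpha/\umu\}$. The convexity of $F$ and \eqref{growth} give
\begin{equation}\label{Delta}
 \Delta_k\ge t\big(F(x^k)-F(\ox)\big)-\tfrac12\umu t^2\|x^k-\ox\|^2\ge\tfrac t2\big(F(x^k)-F(\ox)\big).
\end{equation}
Now apply Lemma \ref{lemAlg} (i).

\noindent
{\bf(ii)} The pair $(A,b)$ has a density, so we may discard the null set of Theorem \ref{thm1} (i). We may also assume that the run does not stop. By Lemma \ref{lemAlg}, $(z^k,u^k)\to(\ox,0)$ and $F(z^k)\to\overline{F}=F(\ox)<F(x^0)$. So $z^k\in X$ for large $k$. Put $s_k:=F(z^k)-F(\ox)$. By \eqref{trap} and \eqref{growth},
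\[
 s_k\le\tfrac12\|u^k\|\sqrt{s_k/\alpha}+o(\|u^k\|^2)\le\frac{s_k}{2}+\frac{\|u^k\|^2}{8\alpha}+o(\|u^k\|^2).
\]
Hence $\|u^k\|^2\ge\alpha s_k$ for large $k$, and Lemma \ref{lemAlg} (iv) applies.
\end{proof}

For norm penalties the score is automatically bounded away from zero, and the bound involves only the input.

\begin{corollary}\label{cor1}
Let $\vartheta\ge0$ be convex and normalized so that $\nabla^2\vartheta\preceq I$ and $\vartheta(-b)\le1$. Let $g=\lambda\|\cdot\|_{\diamond}$, where $\lambda>0$ and $\|\cdot\|_{\diamond}$ is any norm with $\|\cdot\|_{\diamond}\ge\|\cdot\|$, and let $\omega_{\diamond}\le\sqrt n$ be the Gaussian width of its unit ball. Let $A=\overline{A}+\sigma\Xi$ with $\overline{A}$ arbitrary. Run Algorithm \ref{alg} from $x^0=0$ with $\lmu=\umu=\|A\|^2$, $\beta=1/2$ and $\eta=\oeps=\|A\|^2/4$. With probability at least $1-\delta$, for every $\epsilon\in(0,1)$ we have $F(x^k)-\min F\le\epsilon$ as soon as
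\[
 k\ge C\Big[1+\frac{\|A\|^4}{\delta}\Big(\frac{m}{\lambda^4}+\frac{\omega_{\diamond}+\sqrt m}{\sigma\lambda^3}\Big)\Big]\log\frac1\epsilon,
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
The set $X:=\{x:\|x\|_{\diamond}\le1/\lambda\}$ contains $\{x:F(x)\le F(0)\}$. By \eqref{Lambda}, Assumption \ref{ass3} holds in model (I) with $L=1$, $R=1/\lambda$ and $\Lambda=\sqrt2$, and $\omega(X)=\omega_{\diamond}/\lambda$. If $0$ minimizes $F$, there is nothing to prove. Otherwise take a minimizer $\ox\ne0$. From $-A^{\top}v(\ox)\in\partial g(\ox)$ we get $\langle-A^{\top}v(\ox),\ox\rangle=\lambda\|\ox\|_{\diamond}\ge\lambda\|\ox\|$. So $\|v(\ox)\|\ge\lambda/\|A\|$ and $\alpha\ge\lambda^2/(8M\|A\|^2)$. The chosen parameters give $c_0=1/7$, and the claim follows from Theorem \ref{thm4} (i).
\end{proof}

With high probability $\|A\|=O(\|\overline{A}\|+\sigma\sqrt{m+n})$, so Corollary \ref{cor1} is a polynomial smoothed bound. It covers the ordinary proximal gradient method, and it applies to the nuclear norm, for which the error bound can fail on unperturbed data \cite{ZS}.

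\begin{remark}
For least squares, the Hessian-based metric of \cite{ZPL} is $G_k=A^{\top}A+\lmu I$, and then $\Theta_k=F+\frac12\lmu\|\cdot-x^k\|^2$. The unit step is accepted, and $F(x^k)-F(x^{k+1})\ge\Delta_k$ if $\oeps\le\lmu/2$. Moreover \eqref{Delta} holds with $\lmu$ in place of $\umu$. The contraction factor in Theorem \ref{thm4} (i) therefore improves to $1-\frac12\min\{1,\alpha/\lmu\}$. This agrees with the observation in \cite{ZPL} that a smaller $\lmu$ reduces the number of outer iterations.
\end{remark}

\section{Applications and examples}\label{sec6}

In the two applications below, the regularization parameters are fixed independently of the data.

\subsection{Restoration of blurred images with Cauchy noise}

Take $\ell(t)=\frac12\log(\gamma^2+t^2)$ with $\gamma>0$ in \eqref{probsep}, and let $g$ be the isotropic TV plus the indicator of the nonnegative orthant. Let $A$ be any matrix that does not annihilate constant images; it may be singular. Then $I_0=\{\pm\gamma\}$ and $\ell'(\pm\gamma)\ne0$, and Lemma \ref{lemLS} (b) applies. On a sublevel set of $F$ both $Ax$ and the TV are bounded, so every run is bounded. Cauchy noise has a density. By Theorem \ref{thm2}, for all but countably many $\lambda$, with probability one every run of Algorithm \ref{alg} converges R-linearly.

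\subsection{Fused weighted-lasso regressions}

Take $\ell(t)=\log(1+t^2/\gamma)$ and $g(x)=\nu_1\sum_i|x_{i+1}-x_i|+\nu_2\sum_i\tau_i|x_i|$, where $\gamma$, $\nu_1$, $\nu_2$ and the weights $\tau_i$ are positive. Then $g$ is a polyhedral norm and every run is bounded. If $(A,b)$ has a density, Theorem \ref{thm1} shows that with probability one every run converges R-linearly, also when $m\ll n$. If $A$ is fixed and only $b$ has a density, Theorem \ref{thm2} gives the same conclusion for all but countably many common rescalings of $(\nu_1,\nu_2)$.

\subsection{Sharpness of the results}

\begin{example}[the condition on $g$ in Theorem \ref{thm1}]
Let $n=m+1$, $\vartheta=\frac12\|\cdot\|^2$ and $g(x)=x_n^4$, so that $\dim S_0=m$. For almost every $A$, the first $m$ columns are independent. Then $F$ has a minimizer $\ox$ with $A\ox=b$ and $\ox_n=0$, and $\ker A$ contains a vector $h$ with $h_n=1$. Since $F(\ox+th)=t^4$ and $\|\nabla F(\ox+th)\|=4|t|^3$, exponent $1/2$ fails for almost all data.
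\end{example}

\begin{example}[noise in $b$ alone does not suffice for every norm]
Let $F(x)=\frac12(x_1-b)^2+\lambda\|x\|_4$ on $\R^2$. For every $b>\lambda>0$ the minimizer is $\ox=(b-\lambda,0)$, and its score is nonzero. At $x=\ox+(0,t)$, the difference $F(x)-F(\ox)$ is of exact order $t^4$, while $\|\nabla F(x)\|=O(|t|^3)$. So $A$ must be perturbed in Theorems \ref{thm1} and \ref{thm3}, and the hypothesis on $(A,g)$ in Theorem \ref{thm2} cannot be omitted.
\end{example}

\begin{example}[exceptional regularization parameters occur]
Let $F(x)=\log(1+(x-b)^2)+\lambda|x|$ on $\R$, with $\lambda=1$. For $x>0$ we have $F'(x)=(x-b+1)^2/(1+(x-b)^2)$. For every $b>1$, exponent $1/2$ fails at the stationary point $b-1$. So the set $\mathcal{E}$ in Theorem \ref{thm2} cannot be taken empty in general.
\end{example}

\begin{example}[the modulus in Theorem \ref{thm3}]
Let $m=1$, $\vartheta(r)=r$ and $\overline{A}=0$, and let $g$ be the indicator of $X=[-1,1]^n$. Here $L=0$, $\Lambda=1$, $R=\sqrt n$ and $\omega(X)\le n$. Theorem \ref{thm3} gives $\alpha\ge\sigma\delta/(32n)$ with probability at least $1-\delta$. On the other hand, $F(x)-F(\ox)=\sum_j|A_{1j}||x_j-\ox_j|$ on $X$, so the best modulus is $\frac12\min_j|A_{1j}|$. A standard normal variable lies in $[-t,t]$ with probability at least $0.48t$ for $t\le1$. Hence, for $\delta\le1/5$, we have $\min_j|A_{1j}|\le5\sigma\delta/n$ with probability at least $1-\exp(-2.4\delta)>\delta$. So \eqref{growth} is sharp here up to an absolute constant. On the same event, Algorithm \ref{alg} with $G_k=\umu I$, $y^k=z^k$ and $x^0=0$ moves coordinate $j$ by at most $|A_{1j}|/\umu$ per step. It therefore needs at least $\umu n/(10\sigma\delta)$ iterations to come within distance $1/2$ of $\ox$.
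\end{example}

\section{Conclusions}\label{sec7}

For problem \eqref{prob}, we showed that the KL exponent $1/2$ behind the linear rate of the VMiPG method follows from genericity of the data. Under Assumption \ref{ass2} it holds for almost every $(A,b)$, with no definability of $\vartheta$ or $g$. For a fixed design it passes from least squares to the separable losses of Theorem \ref{thm2}, for almost every $b$ and all but countably many regularization parameters. Under Gaussian perturbation we obtained an explicit growth modulus, which gives polynomial smoothed complexity for nonnegative convex losses with bounded Hessian and any norm penalty. For nonconvex losses, our explicit rate is asymptotic and concerns the global minimizer only. We have no polynomial bound at the other stationary points, and no bound on the inner iterations. Both are natural subjects for further work.

\end{document}
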